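# Minimax Inference with Many Endogenous Variables: When Is the Product Condition Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study honest confidence intervals for a coefficient of an $s$-sparse linear model with $p$ endogenous variables and $K$ instruments. Any $t\le m$ regressors are assumed to be strongly identified by some $t$ instruments, where $m$ is at least a large multiple of $s$. The coefficient has an orthogonal instrument of bounded norm that combines $k$ instruments. For i.i.d. sub-Gaussian data with $4\le s\le\sqrt n/\log K$ and $s^2K^\gamma\le p\le K/2$, where $\gamma>0$ is fixed, we find the minimax length up to constants outside one transition region, and up to a factor $\sqrt{\log(eK/k)}$ inside it. We also determine exactly when this length is $O(n^{-1/2})$. For $m\asymp s$, this happens if and only if $sk\log K\log(eK/k)=O(n)$. The product condition of double machine learning, which exogenous sparse regression does not need, is therefore necessary here. The upper bounds are attained by convex programs that adapt to $k$ and $m$.

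## 1. Introduction

This paper concerns the instrumental variables (IV) model
$$y_i=x_i'\beta+\xi_i,\qquad \mathrm E[z_i\xi_i]=0,\qquad i=1,\dots,n,\tag{1.1}$$
where all components of $x_i\in\mathbb R^p$ may be endogenous, $z_i\in\mathbb R^K$, and $\beta$ has at most $s$ nonzero entries. Write $\Psi=\mathrm E[z_ix_i']$ and $L=\log K$.

Belloni, Hansen and Newey [1] base inference about $\beta_j$ on an *orthogonal instrument*, a combination $z'\mu$ that is correlated with $x_j$ and with no other regressor. After scaling, this means $\Psi'\mu=e_j$. They obtain honest root-$n$ inference when $\beta$ and $\mu$ are both $s$-sparse and $s\log(pKn)=o(\sqrt n)$. They verify their identification condition for $\beta$ from sparse singular values of $\Psi$, of an order $m$ that need only be a multiple of $s$.

Sparsity of $\beta$ is an economic restriction, but sparsity of $\mu$ is harder to justify. In exogenous regression the corresponding assumption can simply be dropped when $s\log p=o(\sqrt n)$ [2]. We ask how much of it is needed under endogeneity, and how accurate inference can be when it fails.

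To answer this, we give $\mu$ its own sparsity index $k\le K$ and keep its Euclidean norm bounded. We assume i.i.d. sub-Gaussian data, $4\le s\le\sqrt n/L$ and $s^2K^\gamma\le p\le K/2$. When $m$ is a large fixed multiple of $s$, we prove the following.

* Honest intervals of length $O(n^{-1/2})$ exist if and only if
$$\sqrt{\frac{sL}{n}}\;\sqrt{\frac{k\log(eK/k)}{n}}=O(n^{-1/2}).\tag{1.2}$$
The left side is the product of the usual sparse estimation rates for $\beta$ and $\mu$.
* If $k\le K^{1/2-\gamma}$, the minimax length is of order
$$\frac1{\sqrt n}+\min\Big\{\frac{\sqrt{sk}\,L}{n},\sqrt{\frac{sL}n}\Big\}.\tag{1.3}$$
* If $k=K$, so that $\mu$ may be dense, it is of order
$$\frac1{\sqrt n}+\min\Big\{\frac{(sKL)^{1/4}}{n^{3/4}},\sqrt{\frac{sL}n}\Big\}.\tag{1.4}$$

For example, let $s\asymp n^{0.3}$ and $k=K=2p\asymp n^{0.9}$. There are far fewer instruments than observations, $\beta$ is very sparse, and the estimator that knows $\mu$ has bounded asymptotic variance. Even so, the optimal length is of order $n^{-0.45}(\log n)^{1/4}$.

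For general $m$, the role of $\sqrt{sL}$ passes to $D=s\sqrt{L/m}$. This explains the contrast with regression. When $z=x$ has a well-conditioned second moment matrix, the sparse singular value condition holds with $m=p$, and $D$ is small.

The obstruction arises as follows. The strong instruments may determine some unit combination $u'\beta$ only to within $D/\sqrt n$. The target coefficient may load on that combination with a small weight $r$. A group of weak instruments of total strength $r$ is then enough to make an orthogonal instrument of bounded norm exist. If the weights of this group cannot be learned, an error of order $rD/\sqrt n$ remains.

Our results relate to several literatures. Sufficient conditions for inference with many endogenous variables are given in [1] and by Gautier, Rose and Tsybakov [3], Gold, Lederer and Tao [4], and Neykov et al. [5]. Product conditions such as (1.2) are the standard sufficient conditions in double machine learning [6].

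In sparse regression, product conditions are known to be too strong. Cai and Guo [7] obtain the rate $n^{-1/2}+s\log p/n$ with no sparsity of the precision matrix. Javanmard and Montanari [8] and Bellec and Zhang [9] show that the smaller of the two sparsity indices governs the rate. Bradic et al. [10] reach a similar conclusion under approximate sparsity. Product conditions are necessary when the nuisance estimators are treated as black boxes [11]. In our lower bounds, by contrast, the statistician knows that the model is linear, sparse and Gaussian. We are not aware of an earlier necessity result of this kind for (1.1), or of the rate (1.4).

We use several established ideas. The lower bounds combine the difficulty of estimating the sum of a sparse vector [12] with the loss of information under many weak instruments [13, 14]. One of them uses moment matching [15], in a form related to estimating the center of a sparse vector [16]. Our procedure draws on the bias-aware bands of [3], split-sample IV [17], the $k$-support norm [18], the quotient property of compressed sensing [19], and the golfing scheme [20].

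Section 2 describes the procedure, and Section 3 states the conditions and results. Proofs are in the appendices.

## 2. Model and Method

Let $\|\cdot\|$ be the Euclidean norm, and let $\|a\|_{(t)}$ be the Euclidean norm of the $t$ entries of $a$ that are largest in magnitude. Let $U_t$ be the convex hull of the $t$-sparse unit vectors, in the dimension given by the context. Then $\|a\|_{(t)}=\max_{w\in U_t}w'a$. We write $\|\cdot\|_{[t]}$ for the dual norm, whose unit ball is $U_t$.

The inputs are a set $S\subseteq[p]$ of coefficients, a level $\alpha$, the bound $s$, and the constant $A$ of Condition M below. The constants $C_1$ and $C_2$ are chosen sufficiently large, in that order, depending only on $A$.

Split the sample into five folds of size $\lfloor n/5\rfloor$. Let $\mathbb E_f$ be the average over fold $f$, and put $\hat\Psi_f=\mathbb E_f[zx']$. Within fold 3, take disjoint blocks $t=0,1,\dots$ of sizes $n_t=\lfloor n/\{10(t+1)^2\}\rfloor$. Let $\tilde\Psi_t$ be the average of $zx'$ over block $t$, and put $\tau_t=C_1\sqrt{L/n_t}$.

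**Step 1: initial estimator.** Compute
$$\hat\beta\in\arg\min\big\{\|b\|_1:\ \|\mathbb E_1[z(y-x'b)]\|_\infty\le C_1\sqrt{L/n}\big\},$$
with $\hat\beta=0$ if the program is infeasible.

**Step 2: pilot instruments.** Fix $j\in S$. For each power of two $\bar m\le\min(p,s^2L)$, set $\bar D=s\sqrt{L/\bar m}$ and $\bar r=(K/n)^{1/4}\bar D^{-1/2}$. Form the following pilots $w_0$.

* (P1) Take $w_0=0$.
* (P2) For each $\bar k\le K$ that is a power of two or equals $K$, take a minimizer of $\|\hat\Psi_1'w-e_j\|_{(\bar m)}$ over $w\in AU_{\bar k}$.
* (P3) Take $w_0=\hat\Psi_1\hat\theta$, where
$$\hat\theta\in\arg\min_{\theta\in(A/\bar r)U_{\bar m}}\ \|\hat\Psi_1\theta\|+\bar D\,\|\hat\Psi_2'\hat\Psi_1\theta-e_j\|_{(\bar m)}.\tag{2.1}$$

The third pilot is what yields (1.4). It may have a much larger norm than $\mu$, and it accepts that variance in exchange for better orthogonality.

**Step 3: corrections.** For each pilot, set $\rho_0=e_j-\tilde\Psi_0'w_0$. For $t=1,\dots,T=\log_2\bar m$, compute
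$$w_t\in\arg\min\big\{\|\hat\Psi_1'w-\rho_{t-1}\|_\infty:\ w\in2A\|\rho_{t-1}\|_{(\bar m)}U_{\bar m}\big\},$$
$$\rho_t=\operatorname{soft}\big((\hat\Psi_1-\tilde\Psi_t)'w_t;\ \tau_t\|w_t\|\big).$$
Here $\operatorname{soft}(a;\tau)$ has entries $\operatorname{sign}(a_l)(|a_l|-\tau)_+$. The sum $w_0+\dots+w_T$ is a *candidate* instrument. The corrections remove the large entries of the orthogonality error, which a sparse estimation error could otherwise pick up.

**Step 4: selection and inference.** Let $\hat\mu^j$ be the candidate that minimizes $\|w\|+s\sqrt L\,\|\hat\Psi_4'w-e_j\|_\infty$. Define
$$\check\beta_j=\hat\beta_j+\mathbb E_5[(y-x'\hat\beta)z'\hat\mu^j].$$
With $\lambda_S=\sqrt{\log(4|S|/\alpha)}$, report the intervals
$$\check\beta_j\pm\frac{C_2}{\sqrt n}\Big(\lambda_S\|\hat\mu^j\|+s\sqrt L\,\|\hat\Psi_5'\hat\mu^j-e_j\|_\infty\Big),\qquad j\in S.\tag{2.2}$$

There are $O(L^2)$ candidates for each $j$, and all the programs that produce them are convex.

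## 3. Theoretical Results

Fix $A\ge4$, $\gamma\in(0,1/2)$ and $\alpha\in(0,1/8]$. The positive constants $c,C$, and the meaning of "$K$ large", depend only on these three numbers. We call $X$ *$A$-sub-Gaussian* if $\mathrm E\exp(X^2/A^2)\le2$.

**Condition M.** *The integers $s,k,m$ satisfy $1600A^6s\le m\le p$ and $1\le k\le K$, and the following hold.*

*(i) The data are i.i.d. and satisfy (1.1) with $\|\beta\|_0\le s$.*

*(ii) The variables $\xi$, $z'w$ and $x'\theta$ are $A$-sub-Gaussian for all unit vectors $w$ and all $m$-sparse unit vectors $\theta$.*

*(iii) For every $M\subseteq[p]$ with $1\le|M|\le m$, there is $J\subseteq[K]$ with $|J|=|M|$ and $\sigma_{\min}(\Psi_{J,M})\ge1/A$.*

*(iv) For each $j\in S$ there is $\mu^j$ with $\Psi'\mu^j=e_j$, $\|\mu^j\|\le A$ and $\|\mu^j\|_0\le k$.*

Part (iii) is the sparse singular value condition of [1, Theorem 1], imposed at each order up to $m$. Heteroskedasticity is allowed. The rates are expressed through
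$$D=s\sqrt{\frac Lm},\qquad \ell=\log\frac{eK}k,\qquad \nu=\frac{\sqrt{Kn}}{kD},$$
and
$$B=\min\Big\{D,\ D\sqrt{\frac{k\ell}n},\ \sqrt D\Big(\frac Kn\Big)^{1/4}\Big\},\qquad B_*=D\min\Big\{1,\sqrt{\frac{k\log(1+\nu)}n}\Big\}.$$

### 3.1. Coverage and Length of the Confidence Bands

**Theorem 1.** *Let $K\ge p$ be large and $sL\le\sqrt{\min(n,K)}$. Under Condition M(i)–(iii), the intervals (2.2) cover all $\beta_j$, $j\in S$, with probability at least $1-\alpha$. If M(iv) also holds, then with probability at least $1-1/K$ they all have length at most*
$$C\lambda_S(1+B)/\sqrt n.$$

The procedure uses neither $k$ nor $m$. Its coverage does not require an orthogonal instrument to exist.

### 3.2. Lower Bounds

Let $\mathcal P$ be the set of distributions satisfying Condition M with $S=\{1\}$. For $\mathcal Q\subseteq\mathcal P$, the *minimax length* $\mathcal L(\mathcal Q)$ is the infimum of the numbers $l$ for which some interval $\hat I$ satisfies
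$$P(\beta_1\in\hat I)\ge1-\alpha\quad\text{and}\quad P(|\hat I|\le l)\ge1-\alpha\qquad\text{for all }P\in\mathcal Q.$$

**Condition G.** *$K$ is large, $4\le s\le\sqrt n/L$, and $s^2K^\gamma\le p\le K/2$.*

The upper bound on $s$ is essentially the growth condition of [1]. Both $p$ and $K$ may be smaller or larger than $n$. Condition G implies the growth requirements of Theorem 1.

**Theorem 2.** *Under Condition G,*
$$c\,\frac{1+B_*}{\sqrt n}\le\mathcal L(\mathcal P)\le C\,\frac{1+B}{\sqrt n}.$$
*The lower bound already holds for the jointly Gaussian members of $\mathcal P$.*

In the Gaussian distributions used for this bound, the $k$-sparse vector $\mu^1$ gives the orthogonal instrument of smallest variance. Up to scale, this is the instrument defined in [1].

Those distributions allow the covariance matrix of $x$ to have a large eigenvalue, and they need not satisfy M(iv) for the other coefficients. The next result shows that these features affect at most logarithmic factors. Let $\mathcal P^\circ$ consist of the Gaussian members of $\mathcal P$ for which M(iv) holds for every $j\in[p]$ and the covariance matrix of $(z,x,\xi)$ has all its eigenvalues in $[1/100,100]$.

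**Theorem 3.** *Under Condition G, $\ \mathcal L(\mathcal P^\circ)\ge c\,(1+L^{-3/2}B_*)/\sqrt n$.*

### 3.3. Minimax Rates and the Root-$n$ Threshold

**Corollary 1.** *Consider a sequence of models satisfying Condition G with $K\to\infty$.*

*(a) $\mathcal L(\mathcal P)=O(n^{-1/2})$ if and only if*
$$s^2L\,\min\{n,\ k\log(eK/k)\}=O(mn).\tag{3.1}$$

*(b) $\mathcal L(\mathcal P)\asymp(1+B)/\sqrt n$ if $\nu\le1$, if $\nu\ge K^\gamma$, or if $k=K$. In every case, the two bounds in Theorem 2 differ by a factor of at most $C\sqrt\ell$.*

*(c) If $m\asymp s$, then (3.1) is equivalent to (1.2). The minimax length is then of order (1.3) for $k\le K^{1/2-\gamma}$ and of order (1.4) for $k=K$.*

Condition (3.1) quantifies how the two assumptions of [1] substitute for each other. Doubling the order $m$ of the sparse singular value condition doubles the admissible complexity $k\ell$ of the orthogonal instrument. Since the case $k=K$ is included, the obstruction is not only the cost of selecting instruments.

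The results have limits. We do not close the gap of at most $\sqrt\ell$ for $1<\nu<K^\gamma$, and the lower bounds do not cover just-identified models. Our sampling and tail assumptions are stronger than those of [1]. The bands (2.2) are conservative, since they are designed to attain rates.

## Appendix A: Proofs of Section 3

### Proof of Theorem 1

Write $E_f=\hat\Psi_f-\Psi$. We apply Lemma B.1 $O(KL^2)$ times, always conditionally on the independent data that determine its matrix $F$. The events used below, apart from the bound on the score in Step 2, therefore hold together with probability at least $1-1/K$. Note that $n\ge L^2$ is large, and that M(ii) gives $\|\Psi\theta\|\le A^2$ for $\theta\in U_m$.

Let $c_0\le1$ be a small constant, and let $\bar m$ be the largest power of two not exceeding $\min(m,c_0s^2L)$. Then
$$\bar D\ge1,\qquad \bar mL\le c_0\min(n,K).$$
Either $\bar D\le\sqrt2D$ or $\bar D\le C$. Hence replacing $D$ by $\bar D$ increases $1+B$ by at most a constant factor. Every block used by the procedure has index $t\le\log_2(n/L)$, so $n_t\ge L$ and $\tau_t\le C(t+1)\sqrt{L/n}$.

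*Step 1. (Identification in the sample.)* Let $t$ be either $\bar m$ or $t_0=\lceil1600A^6s\rceil$. In both cases $t\le m$ and $tL\le c_0n$. For $c_0$ small enough, Lemma B.1 gives
$$\max_{w,\theta\in U_t}|w'E_1\theta|\le\frac1{4A}.\tag{A.1}$$
Together with M(iii), this shows that every $t$-sparse $\theta$ satisfies
$$\|\theta\|/(2A)\le\|\hat\Psi_1\theta\|_{(t)}\le2A^2\|\theta\|.$$

As in [1], divide an arbitrary $\theta$ into pieces $\theta^1,\theta^2,\dots$ of $t$ entries each, in decreasing order of magnitude. Then $\sum_{l\ge2}\|\theta^l\|\le\|\theta\|_1/\sqrt t$, and so
$$\|\theta^1\|\le2A\big(\|\hat\Psi_1\theta\|_{(t)}+2A^2\|\theta\|_1/\sqrt t\big).$$
It follows that
$$\|\theta\|\le\|\theta\|_{[t]}\le\sum_l\|\theta^l\|\le2A\|\hat\Psi_1\theta\|_{(t)}+5A^3\|\theta\|_1/\sqrt t.\tag{A.2}$$

The right side is the support function of the compact convex set $2A\hat\Psi_1'U_t+5A^3t^{-1/2}[-1,1]^p$. The norm $\|\theta\|_{[t]}$ is the support function of the unit ball of $\|\cdot\|_{(t)}$. That ball is therefore contained in the former set. In other words, for every $\rho\in\mathbb R^p$,
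$$\min\big\{\|\hat\Psi_1'w-\rho\|_\infty:\ w\in2A\|\rho\|_{(t)}U_t\big\}\le5A^3\|\rho\|_{(t)}/\sqrt t.\tag{A.3}$$

*Step 2. (Coverage.)* By Bernstein's inequality and a union bound, $\beta$ is feasible in the program defining $\hat\beta$. Thus $\theta=\hat\beta-\beta$ satisfies $\|\theta\|_1\le2\sqrt s\|\theta\|$ and $\|\hat\Psi_1\theta\|_\infty\le2C_1\sqrt{L/n}$. Applying (A.2) with $t=t_0$ gives $\|\theta\|\le4A\sqrt{t_0}\|\hat\Psi_1\theta\|_\infty$. Hence
$$\|\hat\beta-\beta\|_1\le Cs\sqrt{L/n}.$$
Now
$$\check\beta_j-\beta_j=\mathbb E_5[\xi z'\hat\mu^j]+(e_j-\hat\Psi_5'\hat\mu^j)'(\hat\beta-\beta).$$
Condition on folds 1–4 and note that $\lambda_S^2\le n$. By Bernstein's inequality, with probability at least $1-\alpha/2$ the first term is at most $C\lambda_S\|\hat\mu^j\|/\sqrt n$ in magnitude for all $j\in S$. Hölder's inequality bounds the second term. This proves coverage, without using M(iv).

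*Step 3. (Pilots.)* Fix $j\in S$ and define
$$V(w)=\|w\|+\bar D\,\|\Psi'w-e_j\|_{(\bar m)}.$$
We show that some pilot of order $\bar m$ has $V(w_0)\le C(1+B)$.

Pilot (P1) has $V(0)=\bar D$.

For (P2) we may assume $k\ell\le n$, since otherwise the second term in $B$ exceeds the first. Let $\bar k$ be the smallest grid value with $\bar k\ge k$. Then $\mu^j\in AU_{\bar k}$ and $\bar k\log(eK/\bar k)\le2k\ell$. Optimality of $w_0$ and Lemma B.1 give
$$\|\Psi'w_0-e_j\|_{(\bar m)}\le2A\max_{w\in U_{\bar k}}\|E_1'w\|_{(\bar m)}\le C\sqrt{(\bar mL+k\ell)/n}.$$
Since $\bar D\sqrt{\bar mL/n}=sL/\sqrt n\le1$, we obtain $V(w_0)\le C(1+\bar D\sqrt{k\ell/n})$.

For (P3), we first show that
$$\max_{\theta\in U_{\bar m}}\|E_1\theta\|\le C\sqrt{K/n}.\tag{A.4}$$
If $K\le n$, this is Lemma B.1 with $F=I$ and $b=K$. If $K>n$, let $Z$ and $X$ be the data matrices of fold 1. By Markov's inequality, a sum of at most $n$ independent squares of $A$-sub-Gaussian variables exceeds $A^2(n+h)$ with probability at most $e^{-h}$. Union bounds over $1/2$-nets then give $\|Z\|_{\rm op}\le C\sqrt K$ and $\max_{\theta\in U_{\bar m}}\|X\theta\|\le C\sqrt n$. These bounds and $\|\Psi\theta\|\le A^2$ imply (A.4).

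Next apply Lemma B.1 to fold 1 with $F=\Psi$, and to fold 2 with $F=\hat\Psi_1$. For all $\theta\in U_{\bar m}$,
$$\|\Psi'E_1\theta\|_{(\bar m)}+\|E_2'\hat\Psi_1\theta\|_{(\bar m)}\le C\sqrt{\frac{\bar mL}n}\Big(1+\sqrt{\frac Kn}\Big)\le C\bar r^2.\tag{A.5}$$
The last inequality holds because $\bar r^2=\sqrt{\bar mL/n}\cdot\sqrt K/(sL)$ and $sL\le\sqrt{\min(n,K)}$.

Let $\theta^*$ minimize $\|\Psi\theta-\mu^j\|^2+\bar r^2\|\theta\|_{[\bar m]}^2$. Comparison with $\theta=0$ shows that $\|\theta^*\|_{[\bar m]}\le A/\bar r$ and $\|\Psi\theta^*\|\le2A$. Since $\Psi'\mu^j=e_j$, the first-order condition gives
$$\|\Psi'\Psi\theta^*-e_j\|_{(\bar m)}\le\bar r^2\|\theta^*\|_{[\bar m]}\le A\bar r.$$

We have $\hat\Psi_2'\hat\Psi_1-\Psi'\Psi=E_2'\hat\Psi_1+\Psi'E_1$ and $\sqrt{K/n}/\bar r=\bar D\bar r$. By (A.4) and (A.5), the objective (2.1) at the feasible point $\theta^*$ is therefore at most $C(1+\bar D\bar r)$. The same bound holds at $\hat\theta$. By (A.5), replacing $\hat\Psi_2$ with $\Psi$ changes the objective by at most $C\bar D\bar r$. Hence
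$$V(w_0)\le C(1+\bar D\bar r)=C\big(1+\sqrt{\bar D}\,(K/n)^{1/4}\big).$$

*Step 4. (Corrections.)* Start from the best of these pilots. Put $R_t=\|\rho_t\|_{(\bar m)}$ and $d_t=E_1'w_t$. Because $w_t$ is independent of block $t$, Lemma B.1 gives
$$\|(\tilde\Psi_t-\Psi)'w_t\|_\infty\le\tau_t\|w_t\|,\qquad t=0,\dots,T.$$
For $t\ge1$, the vector being thresholded is thus within $\tau_t\|w_t\|$ of $d_t$ in every entry. It follows that $|\rho_t|\le|d_t|$ entrywise and $\|\rho_t-d_t\|_\infty\le2\tau_t\|w_t\|$.

Since $w_t\in2AR_{t-1}U_{\bar m}$, we have $\|w_t\|\le2AR_{t-1}$, and (A.1) gives $R_t\le R_{t-1}/2$. By (A.3) and $\Psi'w_t=\hat\Psi_1'w_t-d_t$,
$$\|\Psi'w_t-(\rho_{t-1}-\rho_t)\|_\infty\le\Big(\frac{5A^3}{\sqrt{\bar m}}+4A\tau_t\Big)R_{t-1}\le\frac{C(t+1)2^{-t}R_0}{\sqrt{\bar m}}.$$
Sum over $t$, and use $\|\rho_T\|_\infty\le R_0/\bar m$. The candidate $w=w_0+\dots+w_T$ satisfies
$$\|w\|\le\|w_0\|+4AR_0,\qquad\|\Psi'w-e_j\|_\infty\le\tau_0\|w_0\|+CR_0/\sqrt{\bar m}.$$
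Also $R_0\le\|\Psi'w_0-e_j\|_{(\bar m)}+\sqrt{\bar m}\,\tau_0\|w_0\|$. Since $s\sqrt L\,\tau_0\le C$ and $\bar D\ge1$, we conclude that
$$H(w):=\|w\|+s\sqrt L\,\|\Psi'w-e_j\|_\infty\le CV(w_0)\le C(1+B).$$

*Step 5. (Selection.)* Define $H_f$ as $H$ with $\hat\Psi_f$ in place of $\Psi$. All candidates are independent of folds 4 and 5. For every candidate $w$ and $f\in\{4,5\}$, Lemma B.1 gives
$$|H_f(w)-H(w)|\le C(sL/\sqrt n)\|w\|\le C\|w\|.$$
Both $H_f(w)$ and $H(w)$ are at least $\|w\|$, so they agree up to a constant factor. Hence $H_5(\hat\mu^j)\le C(1+B)$, which gives the length bound. ∎

### A construction for Theorems 2 and 3

We use the following form of Le Cam's argument. Suppose two priors on $\mathcal Q$ give $\beta_1$ constant values that differ by $\Delta$, and the two mixture laws of the sample are within total variation distance $1/2$. Under the first mixture, an honest interval contains both values with probability at least $1/2-2\alpha>\alpha$. Therefore $\mathcal L(\mathcal Q)\ge\Delta$.

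Write $z=(z^{\rm s},z^{\rm w})\in\mathbb R^p\times\mathbb R^{K-p}$. Let $z^{\rm s},v\in\mathbb R^p$, $\varepsilon\in\mathbb R$ and $e\in\mathbb R^{K-p}$ be independent standard Gaussian.

First take $z^{\rm w}=e$, $x=z^{\rm s}+v$ and $y=\beta'z^{\rm s}+\varepsilon$, with $\beta=0$ or $\beta=e_1/(2\sqrt n)$. Both laws belong to $\mathcal P^\circ$, and the Kullback–Leibler divergence between the samples is $1/8$. Thus $\mathcal L(\mathcal P^\circ)\ge1/(2\sqrt n)$, and we may assume $B_*\ge2$ from now on.

This assumption has two consequences. First, $D\ge2$, so
$$m\le s^2L\le\min(p/4,\ n/L).$$
Second, put $b=D\sqrt{k/n}$. Since $\nu\le\sqrt K/b$, we have $4\le b^2\log(1+\nu)\le b^2L+b$, which forces $b^2L\ge1$. But $b^2L=(s^2L^2/n)(k/m)\le k/m$. Hence $k\ge m$.

Set
$$r=B_*/D\le1,\qquad a=\frac r{4\sqrt k},\qquad r_0=\frac r{16}.$$
Choose $N\subset[p]$ with $|N|\ge2m$ and $1\notin N$. Choose a unit vector $u$ supported outside $N$ with $\|u\|_0\le s/2$. With $1_N$ the indicator vector of $N$, define
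$$\delta=\frac{\sqrt m}{|N|}1_N-u,\qquad\Psi_0=I_p-\frac{\delta1_N'}{\sqrt m}.$$
Then $\Psi_0\delta=0$ and $\delta'u=-1$.

For $\eta\in\{-1,0,1\}^{K-p}$, let $P_{\beta,\eta}$ be the law of a sample from
$$x=\Psi_0'z^{\rm s}+v,\qquad y=(\Psi_0\beta)'z^{\rm s}+\varepsilon,\qquad z^{\rm w}=a\eta\,\{u'v+(u'\beta)\varepsilon\}+e.\tag{A.6}$$
Let $Q_\beta$ be the law of the sample of $(z^{\rm s},x,y)$. Call $\beta$ *admissible* if
$$\|\beta\|_0\le s,\qquad\|\beta\|^2\le2,\qquad|u'\beta|\le D/\sqrt n.$$
Note that $D/\sqrt n\le1$. Call $\eta$ *admissible* if $k/16\le\|\eta\|_0\le k/4$.

**Lemma A.1.** *For admissible $\beta$ and $\eta$, model (A.6) satisfies M(i)–(iii). It satisfies M(iv) for every $j$ with $|\delta_j|\le r_0$.*

*Proof.* The structural error is $\xi=\varepsilon-v'\beta$. It is independent of $z^{\rm s}$, and
$$\mathrm E[z^{\rm w}\xi]=a\eta(-u'\beta+u'\beta)=0.$$
This proves (i). The matrix $\Psi$ consists of $\Psi_0$ stacked on $a\eta u'$.

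We have $\Psi_0=(I-1_N1_N'/|N|)+u1_N'/\sqrt m$. Hence $\|\Psi_0\theta\|\le2$ for $m$-sparse unit $\theta$. Also $a\|\eta\|\le1/8$. All variables in (ii) are therefore centered Gaussian with variance at most 5, and so they are 4-sub-Gaussian.

For (iii), take $J=M$ among the instruments $z^{\rm s}$. The matrix $(\Psi_0)_{M,M}$ is block triangular with respect to $M\setminus N$ and $M\cap N$. One diagonal block is the identity, and the other has smallest singular value at least $1-m/|N|\ge1/2$. The off-diagonal block has norm at most 1. The inverse therefore has norm at most 4.

For (iv), we have $\Psi_0'e_j=e_j-\delta_j1_N/\sqrt m$ and $\Psi_0'u=u+1_N/\sqrt m$. Hence
$$\mu^j=\Big(e_j+\delta_ju,\ -\frac{\delta_j\eta}{a\|\eta\|_0}\Big)$$
solves $\Psi'\mu^j=e_j$. It has at most $1+s/2+k/4\le k$ nonzero entries. Since $a\|\eta\|\ge r_0$, its norm is at most $1+|\delta_j|+|\delta_j|/r_0\le4$. ∎

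The null space of $\Psi'$ is $\operatorname{span}(1_N)\times\eta^\perp$, and $\mathrm E[zz']\mu^1$ is orthogonal to it. So $\mu^1$ minimizes $\operatorname{Var}(z'\mu)$ subject to $\Psi'\mu=e_1$, as stated after Theorem 2.

The next lemma shows that the instruments $z^{\rm w}$ add little information.

**Lemma A.2.** *There are a prior on admissible $\eta$ and a Markov kernel $\mathsf M$, neither depending on $\beta$, such that every admissible $\beta$ satisfies*
$$\mathrm{TV}\big(\mathrm E_\eta P_{\beta,\eta},\ Q_\beta\otimes\mathsf M\big)\le1/8.$$

*Proof.* Draw the entries of $\eta$ independently and symmetrically, each nonzero with probability $\pi=k/\{8(K-p)\}\le1/4$. By Chebyshev's inequality, $\eta$ is inadmissible with probability at most $32/k$. We work with this product prior and condition on admissibility at the end.

Define $g_0,g\in\mathbb R^n$ by
$$g_{0,i}=a\,u'v_i,\qquad g_i=g_{0,i}+a(u'\beta)\varepsilon_i.$$
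Given the sample of $(z^{\rm s},x,y)$, the $K-p$ data columns of $z^{\rm w}$ are i.i.d. with law
$$F_g=(1-\pi)\mathcal N(0,I_n)+\tfrac\pi2\mathcal N(g,I_n)+\tfrac\pi2\mathcal N(-g,I_n).$$
Let $\mathsf M$ draw these columns from $F_{g_0}$ instead. Since $v=x-\Psi_0'z^{\rm s}$, this kernel does not involve $\beta$.

With probability at least $1-4/n$, both $\sum_i(u'v_i)^2$ and $\sum_i\varepsilon_i^2$ are at most $2n$. On that event,
$$\max(\|g\|^2,\|g_0\|^2)\le8na^2,\qquad\|g-g_0\|^2\le2na^2\,\frac{D^2}n.$$
The definition of $B_*$ gives $16na^2\le\log(1+\nu)$. Hence $\sinh(16na^2)\le\nu$ and $2na^2\le\nu/8$. Lemma B.2 and $K-p\ge K/2$ now yield
$$(K-p)\,\chi^2(F_g\,\|\,F_{g_0})\le\frac43\cdot\frac{k^2}{32K}\cdot\frac{\nu D^2}{8n}\cdot\nu=\frac1{192}.$$
This bounds the conditional Kullback–Leibler divergence. By Pinsker's inequality, the required distance is at most $384^{-1/2}+4/n+32/k\le1/8$. ∎

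Applying a common kernel does not increase total variation. It therefore suffices to find two priors on admissible $\beta$, with separated values of $\beta_1$, whose mixtures of $Q_\beta$ are within distance $1/4$.

### Proof of Theorem 2

The upper bound is Theorem 1 with $S=\{1\}$.

For the lower bound, take $N=\{3,\dots,p\}$ and $u=r_0e_1+\sqrt{1-r_0^2}\,e_2$. Then $|\delta_1|=r_0$, so Lemma A.1 applies with $j=1$. Let $s_0=\lfloor s/2\rfloor$ and $h^2=\gamma L/(4n)$. The first prior is the point mass at zero. Under the second,
$$\beta=h\Big(1_J-\frac{s_0}{\sqrt m}u\Big),$$
where $J$ is a uniform random subset of $N$ of size $s_0$. These vectors are admissible. They all have the same first coordinate, and
$$|\beta_1|=r_0hs_0/\sqrt m\ge cB_*/\sqrt n.$$

Put $f=\Psi_0\beta=h(1_J-s_01_N/|N|)$, and let $(\tilde J,\tilde f)$ be an independent copy of $(J,f)$. A Gaussian integration gives
$$1+\chi^2(\mathrm E Q_\beta\,\|\,Q_0)=\mathrm E\big[\{(1-f'\tilde f)^2-\|f\|^2\|\tilde f\|^2\}^{-n/2}\big].$$
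Here $f'\tilde f\le h^2|J\cap\tilde J|$ and $\|f\|^2\le h^2s\le n^{-1/2}$. Since $(1-q)^{-n/2}\le e^{nq}$ for $0\le q\le1/2$, the right side is at most
$$e^{nh^4s^2}\,\mathrm E\,e^{2nh^2|J\cap\tilde J|}\le\exp\Big(\frac1{16}+\frac{s^2K^{\gamma/2}}{p-2}\Big).$$
The last step uses $sL\le\sqrt n$ and bounds the hypergeometric moment generating function by the binomial one.

By Condition G, the second term in the exponent tends to zero. For large $K$, the $\chi^2$ divergence is thus below $1/4$, and so is the total variation distance. Lemma A.2 and Le Cam's argument finish the proof. ∎

### Proof of Theorem 3

We may assume $B_*\ge L^{3/2}$. Then $r^2\ge L^2m/s^2\ge L^2/s$, and in particular $s\ge L^2$.

Take $|N|=2m$. Let $u$ be positive and constant on a set of $\lceil r_0^{-2}\rceil\le s/2$ coordinates outside $N$, including the first, and zero elsewhere. Then $u_1\ge r_0/\sqrt2$ and $\|\delta\|_\infty\le r_0$. By Lemma A.1, M(iv) holds for every $j$.

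We now have $\|\Psi_0\|_{\rm op}\le1+\sqrt3<3$. For admissible $\beta$ and $\eta$, the linear map from $(z^{\rm s},v,\varepsilon,e)$ to $(z^{\rm s},x,\xi,z^{\rm w})$ has norm at most 6. Its inverse is given by
$$v=x-\Psi_0'z^{\rm s},\qquad\varepsilon=\xi+v'\beta,\qquad e=z^{\rm w}-a\eta\{u'v+(u'\beta)\varepsilon\}.$$
These three maps have norms at most 4, 7 and 3, so the inverse has norm at most 9. The model therefore lies in $\mathcal P^\circ$.

Put
$$d=\lceil\log_2(256m)\rceil,\qquad h=\frac s{32md},\qquad\sigma=\frac1{6\sqrt n}.$$
Let $\omega$ be the measure in Lemma B.3. Let $\zeta$ vanish outside $N$, with $\zeta_l-h$ drawn independently from $\omega$ for $l\in N$. The two priors are
$$\beta^\pm=\pm\sigma(\zeta-2\sqrt m\,h\,u).$$

The count $\|\zeta\|_0$ is binomial with mean at most $2m\cdot2hd=s/8$. By Chebyshev's inequality, it exceeds $s/2$ with probability at most $1/s$. Otherwise $\beta^\pm$ is admissible, because $|\zeta_l|\le2$ and
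$$|u'\beta^\pm|=\frac D{96\,d\sqrt{nL}}.$$
Since $d\le CL$, the two constant values of $\beta_1$ differ by at least $cL^{-3/2}B_*/\sqrt n$.

Because $\Psi_0\delta=0$, we have $\Psi_0\beta^\pm=\Psi_0\theta^\pm$, where $\theta^\pm=\pm\sigma(\zeta-h1_N)$. Condition on the sample of $(z^{\rm s},x)$, whose law does not depend on $\beta$. The outcome vector is then $\mathcal N(G\theta_N^\pm,I_n)$. Here $G$ is the data matrix of $z^{\rm s}$ multiplied by the columns of $\Psi_0$ indexed by $N$.

Those columns span at most $2m\le2n/L$ dimensions, so $\|G\|_{\rm op}\le6\sqrt n$ with probability tending to one. On this event, the outcome vector has the law of
$$G(\theta_N^\pm+\sigma g_1)+(I_n-\sigma^2GG')^{1/2}g_2,$$
with $g_1,g_2$ independent standard Gaussian vectors.

By data processing and Lemma B.3, the conditional mixtures are within distance $2m\,e^22^{-d}\le1/16$. Conditioning the priors on $\|\zeta\|_0\le s/2$ adds at most $2/s$. For large $K$, the mixtures of $Q_\beta$ are therefore within distance $1/4$. Lemma A.2 and Le Cam's argument finish the proof. ∎

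### Proof of Corollary 1

(a) With $b=D\sqrt{k/n}$, condition (3.1) says that $\min(D^2,b^2\ell)$ is bounded. This implies that $B$ is bounded, which proves sufficiency.

Conversely, suppose $\mathcal L(\mathcal P)=O(n^{-1/2})$. By Theorem 2, $B_*^2\le R$ for some constant $R\ge1$. Put $q=\sqrt{K/k}\ge1$, so that $\nu=q/b$. Then either $D^2\le R$ or $b^2\log(1+q/b)\le R$.

In the second case $b\le2R$, because $b^2\log(1+1/b)\ge b/2$ for $b\ge1$. By concavity,
$$\log(1+q/b)\ge\frac{\log(1+q)}{2R}\ge\frac\ell{8R}.$$
Hence $b^2\ell\le8R^2$, and (3.1) follows.

(b) We can write $B^2=D^2\min\{1,(k/n)\min(\ell,\nu)\}$. The inequality $\min(\ell,\nu)\le2\ell\log(1+\nu)$ always holds. If $\nu\le1$ or $\nu\ge K^\gamma$, it improves to $\min(\ell,\nu)\le C\log(1+\nu)$. Finally, if $k=K$ and $\nu>1$, then $B^2\le D\sqrt{K/n}=1/\nu<1$, so both bounds are of order $n^{-1/2}$.

(c) Here $D^2\asymp sL\to\infty$, so (3.1) reduces to $sLk\ell=O(n)$, which is (1.2). If $k\le K^{1/2-\gamma}$, then $\ell\asymp L$ and $\nu\ge\sqrt K/k\ge K^\gamma\ge\ell$. Both rates now follow from (b). ∎

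## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Assume M(i)–(ii) and $p\le K$. Let $\hat\Psi$ be the average of $zx'$ over $\bar n$ observations, and let $F$ be a nonrandom $K\times d$ matrix. For integers $1\le a\le m$ and $1\le b\le d$, put $q=aL+b\log(ed/b)$. With probability at least $1-K^{-5}$,*
$$\max_{w\in U_b,\ \theta\in U_a}|(Fw)'(\hat\Psi-\Psi)\theta|\le C\Big(\sqrt{\frac q{\bar n}}+\frac q{\bar n}\Big)\max_{w\in U_b}\|Fw\|.$$

*Proof.* By bilinearity, it suffices to consider sparse unit vectors. For each pair of supports, the maximum is at most twice the maximum over $1/4$-nets of sizes $9^b$ and $9^a$. This leaves at most $(9p)^a(9ed/b)^b\le e^{Cq}$ pairs.

For each pair, $(z'Fw)(x'\theta)$ is sub-exponential with norm at most $A^2\|Fw\|$. Bernstein's inequality and a union bound give the claim, since $q\ge L$. ∎

**Lemma B.2.** *Let $F_g$ be as in the proof of Lemma A.2. If $\|g\|,\|g_0\|\le R$, then*
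$$\chi^2(F_g\,\|\,F_{g_0})\le\frac{\pi^2}{1-\pi}\,\|g-g_0\|^2\sinh(2R^2).$$

*Proof.* Relative to $\mathcal N(0,I_n)$, the density of $F_g$ at $w$ is
$$1-\pi+\pi e^{-\|g\|^2/2}\cosh(g'w)\ge1-\pi.$$
The divergence is therefore at most $\pi^2/(1-\pi)$ times
$$\cosh\|g\|^2+\cosh\|g_0\|^2-2\cosh(g'g_0)=\sum_{l=2,4,\dots}\frac{\|g^{\otimes l}-g_0^{\otimes l}\|^2}{l!}.$$
Telescoping gives $\|g^{\otimes l}-g_0^{\otimes l}\|\le lR^{l-1}\|g-g_0\|$. Since $l^2/l!\le2^{l-1}/(l-1)!$, the series is at most $\|g-g_0\|^2\sinh(2R^2)$. ∎

**Lemma B.3.** *Let $0<h\le1/2$, and let $d\ge1$ be an integer. There is a probability measure $\omega$ on $[-1,1]$ with $\omega(\{-h\})\ge1-2hd$ such that*
$$\mathrm{TV}\big(\omega*\mathcal N(0,1),\ \check\omega*\mathcal N(0,1)\big)\le e^22^{-d},$$
*where $\check\omega$ is the reflection of $\omega$ about zero.*

*Proof.* Bernstein's polynomial inequality states that $|f'(t)|\le d(1-t^2)^{-1/2}\max_{[-1,1]}|f|$ on $(-1,1)$ when $f$ has degree at most $d$. For odd $f$, it gives $|f(h)|\le2hd\max_{[-1,1]}|f|$.

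By the Hahn–Banach and Riesz theorems, evaluation at $h$ is represented on these odd polynomials by a signed measure on $[-1,1]$ of total variation norm at most $2hd$. Add its positive part to the reflection of its negative part. This gives a positive measure $\omega_1$ of mass at most $2hd$ with the same integrals of odd functions. Let $\omega$ be the normalized sum of $\omega_1$ and a unit mass at $-h$. Then $\omega(\{-h\})\ge1-2hd$, and the odd moments of $\omega$ vanish up to order $d$.

The moments of $\omega$ and $\check\omega$ thus agree up to order $d$, and all others differ by at most 2. Expand the two convolved densities in Hermite polynomials $H_l$, and use $\mathrm E|H_l(X)|\le\sqrt{l!}$ for $X\sim\mathcal N(0,1)$. The total variation distance is at most $\sum_{l>d}(l!)^{-1/2}$. Since $4^l/l!\le e^4$, this sum is at most $e^22^{-d}$. ∎
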